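\documentclass[11pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Three Noisy Bell Pairs Can Beat Three Noisy Bits in Binary-Output Non-Interactive Source Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-interactive source simulation (NISS), two agents observe a distributed memoryless source and try to produce outputs with a given joint distribution, without communicating. Salehi, Shirani and Pradhan showed that for binary outputs, adding one Bell pair to the source is no better than adding one common random bit. We ask whether this equivalence survives noise, and compare $n$ depolarized Bell pairs of visibility $\rho$ with $n$ pairs of fair bits of correlation $\rho$. For $n\le 2$, the two resources simulate the same distributions for every source and every $\rho$, provided that at least one output is binary. For $n\ge3$, the equivalence can fail. If the source is independent or sufficiently weakly correlated, the Bell pairs simulate strictly more binary-output distributions whenever $\frac1{n-1}<\rho<1$. For $n\ge5$, this range includes separable states. For independent sources, large $n$ and exponentially small noise, there are marginals at which the Bell pairs reduce the least achievable probability of the output $(1,1)$ by a factor of at least $2^{n/35}$. Finally, for every $n\ge4$ and every source of full support, however strongly correlated, there is a binary-output advantage at all sufficiently small positive noise levels.
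\end{abstract}

\section{Introduction}
Common randomness generation and the study of noise stability both lead to the question of which correlations separated parties can create by local processing. Non-interactive source simulation (NISS) formalizes this question. Alice and Bob observe $X^d$ and $Y^d$, which consist of $d$ independent samples from $P_{X,Y}$. Each computes an output, and the joint distribution of the outputs should approach a target $Q_{U,V}$ as $d$ grows.

Classical work on NISS has given impossibility bounds based on maximal correlation \cite{Wit} and hypercontractivity \cite{KA}, decidability of the approximate problem \cite{GKS,DMN}, and sharper bounds for binary outputs \cite{YT}. Salehi, Shirani and Pradhan \cite{SSP} supplemented the source with either one Bell pair (entanglement-assisted NISS, or EA-NISS) or one common fair bit (common randomness NISS, or CR-NISS). They exhibited a quantum advantage for ternary outputs. They also proved that for binary outputs there is none, whatever the binary source. For larger output alphabets, Guha \emph{et al.} \cite{Guha} had found an advantage that persists for some separable states.

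Several results suggest that the binary-output equivalence should be insensitive to depolarizing noise. Quantum maximal correlation tensorizes \cite{Beigi}, so noisy Bell pairs and equally noisy bits simulate the same pairs of \emph{unbiased} bits. Tensor powers of the qubit depolarizing channel satisfy the classical hypercontractive inequality \cite{MO,King14}, and reverse hypercontractivity has a quantum version as well \cite{CKMT}. Dong and Yao \cite{DY} showed that noisy Bell pairs obey the classical bounds for common randomness generation, both without communication and with one-way classical communication. Pure product inputs minimize the output entropy of tensor powers of the depolarizing channel \cite{King03}, and approximate majorization by the product output is studied in \cite{SWTF}. In a related setting, Alhejji \cite{Alh} conjectured that classical states have the least noisy marginals among all states with a given spectrum. To our knowledge, the two sets of feasible binary-output distributions have not been compared exactly in the presence of noise.

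This paper makes that comparison. The agents receive unlimited samples of a finite source, together with either $n$ Bell pairs of visibility $\rho$ or $n$ pairs of fair bits of correlation $\rho$. The second resource is obtained by measuring the first in the computational basis, and the setting of \cite{SSP} is the case $n=1$, $\rho=1$. We prove the following.
\begin{itemize}[leftmargin=*]
\item There is no quantum advantage if $n\le2$ or $\rho=1$, for any source, as long as one of the two outputs is binary. This extends \cite[Theorem 1]{SSP}. (Theorem \ref{th:1} and Proposition \ref{prop:maj})
\item For independent or sufficiently weakly correlated sources, there is a binary-output advantage whenever $\frac{1}{n-1}<\rho<1$. Three pairs therefore suffice when $\frac12<\rho<1$, and every $\rho\in(0,1)$ gives an advantage for large enough $n$. (Theorem \ref{th:2})
\item For independent sources, large $n$ and $0<\frac{1-\rho}{2}\le6^{-n}$, there are marginals at which the least feasible value of $Q_{U,V}(1,1)$ is at least $2^{n/35}$ times smaller with the Bell pairs. At these marginals, its order of vanishing as $\rho\to1$ is the same for both resources. (Theorem \ref{th:3} and Proposition \ref{prop:order})
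\item For every source of full support and every $n\ge4$, there is a binary-output advantage for all $\rho<1$ close enough to $1$. The factor gained can be brought arbitrarily close to $\frac{n-1}{2}$. (Theorem \ref{th:4})
\end{itemize}
Thus the binary-output equivalence holds for all sources and all noise levels if and only if $n\le2$. The advantage comes from the interference behind Dicke's superradiant and subradiant states \cite{Dicke}. All of our comparisons give both scenarios the same finite $n$. The large factors are ratios of small probabilities, and do not represent large gaps in total variation distance.

\section{Preliminaries}
\subsection{Problem Formulation}
Fix $n\ge1$ and $\rho\in[0,1]$, and put
\[
N\triangleq2^n,\qquad p\triangleq\frac{1+\rho}{2},\qquad q\triangleq\frac{1-\rho}{2}.
\]
A \emph{source} is a distribution $P_{X,Y}$ on a finite set $\mathcal X\times\mathcal Y$. It is \emph{independent} if $P_{X,Y}=P_XP_Y$, and has \emph{full support} if all of its entries are positive. The output alphabets $\mathcal U,\mathcal V$ are finite. The added resource is always independent of the source samples.

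\subsubsection{Noisy EA-NISS}
The agents share $n$ copies of the state $\Phi_\rho\triangleq\rho\proj{\Phi^+}+(1-\rho)I/4$.

\begin{Definition}[\textbf{Noisy EA-NISS}]\label{def:1}
A protocol consists of $d\in\mathbb N$ and $n$-qubit POVMs $(A_{x,u})_{u\in\mathcal U}$ and $(B_{y,v}^\top)_{v\in\mathcal V}$, which Alice and Bob apply when $X^d=x$ and $Y^d=y$. The outcomes are the outputs. The feasible set $\mathcal P^{n,\rho}_{EA}(P_{X,Y},\mathcal U,\mathcal V)$ is the closure of the set of output distributions of such protocols.
\end{Definition}

Let $\Delta(M)\triangleq\rho M+q\tr(M)I$ be the qubit depolarizing channel, and let $\Delta_n\triangleq\Delta^{\otimes n}$. With the transpose placed on Bob's operators, the output distribution is
\begin{equation}\label{eq:born}
Q_{U,V}(u,v)=\frac1N\,\E\tr\big[B_{Y^d,v}\,\Delta_n(A_{X^d,u})\big].
\end{equation}
For $\cS\subseteq[n]$, let $\mathcal E_\cS$ be the set of operators $\ket{w}\bra{w'}$, $w,w'\in\{0,1\}^\cS$, extended by the identity outside $\cS$. Expanding the tensor power gives
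\begin{equation}\label{eq:kraus}
\Delta_n(A)=\sum_{\cS\subseteq[n]}\rho^{n-|\cS|}q^{|\cS|}\,I_\cS\otimes\tr_\cS A,
\qquad I_\cS\otimes\tr_\cS A=\sum_{E\in\mathcal E_\cS}EAE^\dagger .
\end{equation}

\subsubsection{Noisy CR-NISS}
The agents receive strings $Z_1,Z_2\in\{0,1\}^n$ with
\[
P_{Z_1,Z_2}(z,z')=\frac1N T(z,z'),\qquad T(z,z')\triangleq p^{\,n-d_H(z,z')}q^{\,d_H(z,z')},
\]
where $d_H$ is the Hamming distance. The matrix $T$ is symmetric and doubly stochastic.

\begin{Definition}[\textbf{Noisy CR-NISS}]
A protocol consists of $d\in\mathbb N$ and stochastic maps that produce $U$ from $(Z_1,X^d)$ and $V$ from $(Z_2,Y^d)$, using independent private randomness. The feasible set $\mathcal P^{n,\rho}_{CR}(P_{X,Y},\mathcal U,\mathcal V)$ is the closure of the set of output distributions of such protocols.
\end{Definition}

Measuring $\Phi_\rho^{\otimes n}$ in the computational basis yields $(Z_1,Z_2)$, so $\mathcal P^{n,\rho}_{CR}\subseteq\mathcal P^{n,\rho}_{EA}$. There is a \emph{quantum advantage} when the inclusion is strict. Definition \ref{def:1} lets the measurements depend on the source, as in \cite[Corollary 2]{SSP}. Our quantum constructions never use the source, so all results also hold if the measurements must be fixed in advance, as in \cite[Definition 1]{SSP}.

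For $\mathcal U=\mathcal V=\{-1,1\}$ and $a,b\in[0,N]$, define
\[
\Gamma_{EA}(a,b)\triangleq\min\Big\{N\,Q_{U,V}(1,1)\ \Big|\ Q_{U,V}\in\mathcal P^{n,\rho}_{EA},\ Q_U(1)=\frac aN,\ Q_V(1)=\frac bN\Big\},
\]
and define $\Gamma_{CR}(a,b)$ in the same way. These quantities measure how well two agents, each of whom must act with a prescribed probability, can avoid acting together. Small errors in the marginals can be removed by flipping the outputs with small probability. It is therefore enough to prove lower bounds for protocols with exactly the prescribed marginals.

For an independent source, a CR-NISS protocol reduces to vectors $f,g\in[0,1]^N$ with $NQ_{U,V}(1,1)=f^\top Tg$. When $a$ is an integer, the vertices of $\{f\in[0,1]^N:\sum_zf_z=a\}$ are indicator vectors. By bilinearity, for an independent source and integers $a,b$,
\begin{equation}\label{eq:sets}
\Gamma_{CR}(a,b)=\min_{|\cA|=a,\ |\cB|=b}T(\cA,\cB),\qquad T(\cA,\cB)\triangleq\sum_{z\in\cA,\,z'\in\cB}T(z,z').
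\end{equation}

We write $e_i$ for the string with a single $1$ in position $i$. The projector onto the strings of weight $j$ is $\Pi_j$, and $\Pi_{<j}$, $\Pi_{>j}$, $\Pi_{\ge j}$ are the corresponding sums. The Dicke state $\ket{W_j}$ is the uniform superposition of the strings of weight $j$.

\subsection{Isoperimetry and Hypercontractivity}
Let $h_D(m)$ be the least number of strings within distance $D$ of an $m$-element subset of $\{0,1\}^n$. Order the strings by increasing weight, and among strings of equal weight put first the one with a $1$ in the first position where they differ. Harper's theorem \cite{Harper}, \cite[Ch.~16]{Bol} states that $h_D(m)$ is attained by the first $m$ strings. With $\nu_j\triangleq\sum_{i\le j}\binom ni$, it gives
\begin{align}
h_1(m)&=\nu_2-\binom{n+1-m}{2}, &&1\le m\le n+1,\label{eq:h1}\\
h_D(\nu_j+1)&=\nu_{j+D}+\binom{n-j-1}{D}, &&j+D<n.\label{eq:hD}
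\end{align}

If the source has maximal correlation $r$, then $f(X^d)$ and $g(Y^d)$ have correlation coefficient at most $r$ in absolute value, for all $d$, $f$ and $g$ \cite{Wit}. For strongly correlated sources we use the following standard consequence of forward and reverse hypercontractivity \cite{AG,MOS}. Its derivation is recalled in Appendix \ref{app:hc}.

\begin{Lemma}\label{lem:hc}
For every source of full support there is $\kappa>0$ such that, for all $d$ and all $f:\mathcal X^d\to[0,1]$ and $g:\mathcal Y^d\to[0,1]$,
\[
\min\{\E f,\E g\}^{1/\kappa}\ \le\ \E\big[f(X^d)g(Y^d)\big]\ \le\ \max\{\E f,\E g\}^{1+\kappa}.
\]
\end{Lemma}

\section{NISS Scenarios without Quantum Advantage}
We begin with the cases in which the equivalence of \cite{SSP} continues to hold.

\begin{Theorem}\label{th:1}
Suppose that $n\le2$ or $\rho=1$. Then, for every source $P_{X,Y}$ and every finite $\mathcal V$,
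\[
\mathcal P^{n,\rho}_{EA}(P_{X,Y},\{-1,1\},\mathcal V)=\mathcal P^{n,\rho}_{CR}(P_{X,Y},\{-1,1\},\mathcal V).
\]
\end{Theorem}

By \cite[Example 1]{SSP}, the assumption that one output is binary cannot be dropped. The proof replaces each of Alice's operators by its sorted spectrum. For Hermitian $A$, let $\lambda(A)$ be the vector of its eigenvalues in non-increasing order, indexed by $\{0,1\}^n$ in lexicographic order. We write $\prec$ for majorization.

\begin{Proposition}\label{prop:maj}
Suppose that $n\le2$ or $\rho=1$. For every Hermitian $A$, the vector $T\lambda(A)$ is non-increasing, and $\lambda(\Delta_n(A))\prec T\lambda(A)$.
\end{Proposition}

Statements of this type are known for certain lossy channels \cite{DMLG}. The proof, given in Appendix \ref{app:maj}, uses two of Bravyi's inequalities for two-qubit marginals \cite{Bravyi}.

\begin{proof}[Proof of Theorem \ref{th:1}]
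Fix an EA-NISS protocol and write $A_x=A_{x,1}$. For each $y$ of positive probability, let
\[
M_y\triangleq\E\big[\Delta_n(A_{X^d})\mid Y^d=y\big],\qquad m_y\triangleq\E\big[T\lambda(A_{X^d})\mid Y^d=y\big].
\]
The sum of the $j$ largest eigenvalues is a convex function of a Hermitian matrix. By Proposition \ref{prop:maj}, this sum for $M_y$ is therefore at most the sum of the first $j$ entries of $m_y$, with equality for $j=N$. Hence $\lambda(M_y)\prec m_y$, and $\lambda(M_y)=S_ym_y$ for some doubly stochastic matrix $S_y$ \cite[Ch.~II]{Bhatia}. Let $(\ket{\psi_{y,j}})_j$ be an orthonormal eigenbasis of $M_y$, in the order of $\lambda(M_y)$.

Consider the following CR-NISS protocol. Alice, on observing $(z,x)$, outputs $1$ with probability $\lambda_z(A_x)$. Bob, on observing $(z',y)$, draws an index $J=j$ with probability $S_y(j,z')$. He then outputs $v$ with probability $\bra{\psi_{y,j}}B_{y,v}\ket{\psi_{y,j}}$.

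Conditionally on $Y^d=y$, we have $P(U=1,Z_2=z')=m_y(z')/N$. It follows that $P(U=1,J=j)=\lambda_j(M_y)/N$, and also $P(J=j)=1/N$. Summing over $j$,
\[
P(U=1,V=v\mid Y^d=y)=\frac1N\tr[B_{y,v}M_y],\qquad P(V=v\mid Y^d=y)=\frac1N\tr B_{y,v}.
\]
After averaging over $y$, these agree with \eqref{eq:born}. Since $U$ is binary, they determine the joint distribution. Taking closures completes the proof.
\end{proof}

\section{Binary-Output NISS Scenarios with Quantum Advantage}
From now on, $\mathcal U=\mathcal V=\{-1,1\}$. We first establish an advantage at fixed noise levels. We then study its size at low noise, first for independent sources and then for correlated ones.

\subsection{Fixed Noise and Weakly Correlated Sources}
The smallest instance uses three pairs.

\begin{Example}\label{ex:1}
Let $n=3$ and $\rho=0.8$, and let the source be independent. The target marginals are $Q_U(1)=\frac14$ and $Q_V(1)=\frac38$.

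\textbf{EA-NISS Scenario:} The agents output $1$ on the projectors
\[
A=\proj{000}+\proj{W_1},\qquad B=\proj{111}+\Pi_2-\proj{W_2},
\]
respectively. This gives $Q_{U,V}(1,1)=0.094/8$.

\textbf{CR-NISS Scenario:} The minimum in \eqref{eq:sets} is attained by $\cA=\{000,100\}$ and $\cB=\{111,011,101\}$. Every feasible distribution with the target marginals therefore has $Q_{U,V}(1,1)\ge0.110/8$.
\end{Example}

The noise carries more weight from Alice's subspace into $\ket{W_2}$ than it carries from $\cA$ into any single string of weight two, and Bob excludes exactly that state. The next theorem extends the example to all $n\ge3$.

\begin{Theorem}\label{th:2}
Let $n\ge3$ and $\frac1{n-1}<\rho<1$, and put $\gamma\triangleq\frac{\rho((n-1)\rho-1)}{n}\,q^{n-2}>0$. For every source with maximal correlation $r$,
\[
\Gamma_{CR}(2,n)-\Gamma_{EA}(2,n)\ \ge\ \gamma-r\sqrt{2n}.
\]
In particular, there is a quantum advantage if $r<\gamma/\sqrt{2n}$, which includes every independent source.
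\end{Theorem}

The proof, which also verifies Example \ref{ex:1}, is in Appendix \ref{app:2}. The state $\Phi_\rho$ is separable for $\rho\le\frac13$, so for $n\ge5$ the advantage does not require entanglement. The proof also shows why Proposition \ref{prop:maj} stops at two qubits. In the range of the theorem, there is a rank-two projector whose image under $\Delta_n$ is not majorized by the image of any diagonal rank-two projector.

\subsection{Low Noise and Local Classical Randomness}
At low noise the advantage can be exponentially large as a ratio.

\begin{Theorem}\label{th:3}
Let the source be independent. For every sufficiently large $n$ there are integers $a,b\in[N]$ such that, whenever $0<q\le6^{-n}$,
\[
\Gamma_{CR}(a,b)>2^{n/35}\,\Gamma_{EA}(a,b).
\]
\end{Theorem}

The agents use two opposite Hamming balls, and act coherently only on their outermost layers. The following estimate applies to all protocols of this form. For $\cS\subseteq[n]$, let $\partial_\cS$ apply $\ket0\bra1$ to every qubit in $\cS$.

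\begin{Proposition}\label{prop:low}
Let $A=\Pi_{<k}+A'$ and $B=\Pi_{>k+D}+B'$, where $0\le A'\le\Pi_k$ and $0\le B'\le\Pi_{k+D}$. Then
\[
\tr[B\Delta_n(A)]\le q^D(\ell+6^nq),\qquad\text{where}\quad \ell\triangleq\sum_{|\cS|=D}\tr\big[A'\,\partial_\cS B'\partial_\cS^\dagger\big].
\]
\end{Proposition}
\begin{proof}
We use \eqref{eq:kraus}. Each $E\in\mathcal E_\cS$ raises the weight by at most $|\cS|$, with equality only for $E=\partial_\cS^\dagger$. The operator $A$ is supported on weights at most $k$, and $B$ on weights at least $k+D$. Among the terms with $|\cS|\le D$, only those with $|\cS|=D$ and $E=\partial_\cS^\dagger$ contribute, and they total $\rho^{n-D}q^D\ell$. For the other terms, $\tr[B(I_\cS\otimes\tr_\cS A)]\le2^{|\cS|}N$. Their total is at most $q^{D+1}N\sum_\cS2^{|\cS|}=6^nq^{D+1}$.
\end{proof}

To see where the gain comes from, suppose that Bob adds one string of weight $2k$ to his ball. It lies at distance $k$ from $\binom{2k}{k}$ strings of weight $k$, so Alice must give up most of them to remove most of the leading error term. If Bob adds $\ket{W_{2k}}$ instead, the vectors $\partial_\cS\ket{W_{2k}}$ with $|\cS|=k$ lie almost entirely in a subspace of much smaller dimension. Appendix \ref{app:3} proves Theorem \ref{th:3} by computing this dimension and applying Harper's theorem.

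For fixed $n$ and integers $a,b$, the ratio stays bounded as the noise vanishes.

\begin{Proposition}\label{prop:order}
Let the source be independent, fix $n$, and let $a,b\in[N]$ be integers. Let $D$ be the largest possible Hamming distance between a set of $a$ strings and a set of $b$ strings. Then $\Gamma_{CR}(a,b)$ and $\Gamma_{EA}(a,b)$ are both $\Theta(q^D)$ as $q\to0$.
\end{Proposition}

The proof is a standard leading-monomial argument, and is given in Appendix \ref{app:order}.

\subsection{Low Noise and Correlated Randomness}
A strongly correlated source lets classical agents coordinate their choice of sets, so \eqref{eq:sets} no longer applies. If $X=Y$ is a fair bit, every target is feasible and no advantage is possible. No source of full support can remove the advantage in this way.

\begin{Theorem}\label{th:4}
Let $P_{X,Y}$ have full support, let $n\ge4$, and let $1\le c<\frac{n-1}{2}$. There are $a,b\in(0,N)$ and $q_0>0$, depending on $P_{X,Y}$, $n$ and $c$, such that whenever $0<q\le q_0$,
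\[
\Gamma_{CR}(a,b)>c\,\Gamma_{EA}(a,b).
\]
In particular, there is a quantum advantage for all such $q$.
\end{Theorem}

The proof starts from sizes $(a,b_0)$ at which two sets can be non-adjacent, but neither set can be enlarged. It then raises $b_0$ by a small $\delta$. Reverse hypercontractivity forces a good classical protocol to use these sizes almost always. Forward hypercontractivity shows that the rare exceptions cannot be coordinated. The classical cost is then at least about $q\delta$, while a quantum protocol pays about $2q\delta/(n-1)$. The details are in Appendix \ref{app:4}.

\section{Conclusion}
We compared $n$ noisy Bell pairs with $n$ equally noisy pairs of bits as aids to binary-output NISS. The two resources are equivalent for all sources and noise levels exactly when $n\le2$. For independent sources, an advantage exists whenever $\frac1{n-1}<\rho<1$, and at exponentially small noise it reaches a factor exponential in $n$. For $n\ge4$ and small enough positive noise, an advantage exists for any given source of full support.

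We have not determined whether $\frac1{n-1}$ is the exact threshold for independent sources. We also do not know whether Theorem \ref{th:4} has an analogue for $n=3$, or for all sources with zero entries and no common part. Our results do not decide whether an unlimited number of noisy Bell pairs beats an unlimited number of equally noisy bits for binary outputs.

\appendices
\section{Proof of Lemma \ref{lem:hc}}\label{app:hc}
For $\theta\in(0,1)$, let $R_\theta$ be the Markov operator on $(\mathcal Y^d,P_Y^d)$ that resamples each coordinate independently with probability $1-\theta$. We use two known inequalities.
\begin{itemize}[leftmargin=*]
\item There is $t\in(1,2)$, depending only on $\theta$ and $P_Y$, such that $\|R_\theta g\|_2\le\|g\|_t$ for all $g$ \cite{AG}.
\item If $s'<s<1$ and $\theta\le\frac{1-s}{1-s'}$, then $\|R_\theta g\|_{s'}\ge\|g\|_s$ for all positive $g$ \cite[Corollary 1.11]{MOS}.
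\end{itemize}
By full support, for $\theta$ close enough to $1$ we can write $P_{Y|X}=(1-\theta)P_Y+\theta P_{Y'|X}$, where $P_{Y'|X}$ is a channel and $Y'$ has distribution $P_Y$. Hence $\E[f(X^d)g(Y^d)]=\langle f',R_\theta g\rangle$, where $f'\triangleq\E[f(X^d)\mid Y'^d]$ takes values in $[0,1]$ and has mean $\E f$. By continuity we may assume that $f$ and $g$ are positive.

The Cauchy--Schwarz inequality gives $\langle f',R_\theta g\rangle\le\|f'\|_2\|g\|_t\le(\E f)^{1/2}(\E g)^{1/t}$. With $s=1-\sqrt\theta$ and $s'=s/(s-1)$, the reverse H\"older inequality gives $\langle f',R_\theta g\rangle\ge\|f'\|_s\|g\|_s\ge(\E f\,\E g)^{1/s}$. The lemma follows with $\kappa=\min\{\frac s2,\frac1t-\frac12\}$. \qed

\section{Proof of Proposition \ref{prop:maj}}\label{app:maj}
If $n=1$ or $\rho=1$, then $\lambda(\Delta_n(A))=T\lambda(A)$. Let $n=2$ and $\lambda(A)=(\lambda_1,\dots,\lambda_4)$. The successive differences of the entries of $T\lambda(A)$ are
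\[
\rho\big[p(\lambda_1-\lambda_2)+q(\lambda_3-\lambda_4)\big],\qquad
\rho(\lambda_2-\lambda_3),\qquad
\rho\big[q(\lambda_1-\lambda_2)+p(\lambda_3-\lambda_4)\big],
\]
so this vector is non-increasing. We claim that for every Hermitian $B$,
\begin{equation}\label{eq:key}
\tr[B\Delta_2(A)]\le\lambda(B)^\top T\lambda(A).
\end{equation}
Taking $B$ to project onto the top $j$ eigenvectors of $\Delta_2(A)$ then gives the majorization, since both vectors sum to $\tr A$.

Let $A_i,B_i$ be the marginals on qubit $i$. Let $\alpha_i\ge0$ be the difference of the two eigenvalues of $A_i$, and define $\beta_i$ likewise for $B_i$. We repeatedly use the trace inequality $\tr[MM']\le\lambda(M)^\top\lambda(M')$ for Hermitian matrices. By \eqref{eq:kraus},
\begin{align}
\tr[B\Delta_2(A)]&=\rho^2\tr[AB]+\rho q\big(\tr[A_1B_1]+\tr[A_2B_2]\big)+q^2\tr A\tr B\nonumber\\
&\le\rho^2\lambda(A)^\top\lambda(B)+\frac{\rho q}{2}(\alpha_1\beta_1+\alpha_2\beta_2)+(\rho q+q^2)\tr A\tr B.\label{eq:two}
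\end{align}
For the pair $\operatorname{diag}\lambda(A)$, $\operatorname{diag}\lambda(B)$, the bound \eqref{eq:two} is an equality, and its value is the right side of \eqref{eq:key}. The gaps of $\operatorname{diag}\lambda(A)$ are
\[
\alpha_1^*=\lambda_1+\lambda_2-\lambda_3-\lambda_4\ \ge\ \alpha_2^*=\lambda_1-\lambda_2+\lambda_3-\lambda_4\ \ge\ 0,
\]
and those of $\operatorname{diag}\lambda(B)$ are $\beta_1^*\ge\beta_2^*\ge0$, defined in the same way. It remains to show that $\alpha\cdot\beta\le\alpha^*\cdot\beta^*$.

Choose observables $\sigma_i$ with eigenvalues $1,-1$ such that $\tr[A_i\sigma_i]=\alpha_i$. Both $\sigma_1\otimes I$ and $I\otimes\sigma_2$ have spectrum $(1,1,-1,-1)$, and their sum has spectrum $(2,0,0,-2)$. The trace inequality gives
\[
\max\{\alpha_1,\alpha_2\}\le\alpha_1^*,\qquad \alpha_1+\alpha_2\le2(\lambda_1-\lambda_4)=\alpha_1^*+\alpha_2^*,
\]
and the same holds for $\beta$. Let $\downarrow$ denote non-increasing rearrangement. Applying the identity $x\cdot y=x_1(y_1-y_2)+(x_1+x_2)y_2$ twice, we obtain
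$\alpha\cdot\beta\le\alpha^\downarrow\cdot\beta^\downarrow\le\alpha^*\cdot\beta^\downarrow\le\alpha^*\cdot\beta^*$. \qed

\section{Proof of Theorem \ref{th:2}}\label{app:2}
Put $\Gamma_0\triangleq2q^{n-1}+(n-2)pq^{n-2}$.

\noindent\textbf{The classical bound.}
We first show that the minimum in \eqref{eq:sets} for $(a,b)=(2,n)$ is $\Gamma_0$. Fix a coordinate $i$ and partition the cube into edges in direction $i$. Suppose that $\cA$ has indicator $x\in\{0,1\}^2$ on one edge and $\cB$ has indicator $y$ on another, possibly the same, edge. This pair of edges contributes to $T(\cA,\cB)$ a fixed nonnegative multiple of
\[
q(x_0+x_1)(y_0+y_1)+\rho\,x\cdot y.
\]
On every edge, move a lone element of $\cA$ to the end with $z_i=0$, and a lone element of $\cB$ to the end with $z_i=1$. This preserves both sizes and increases no contribution. So a minimizer in which $\cA$ has least total weight has $\cA$ closed downward. By symmetry we may take $\cA=\{0^n,e_1\}$.

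For this set, $T(\cA,\{z\})=p^{n-1-j}q^j$, where $j$ is the weight of $(z_2,\dots,z_n)$. Two strings have $j=n-1$, and $2(n-1)$ strings have $j=n-2$. The $n$ smallest values therefore sum to $\Gamma_0$.

Now consider a protocol for a source of maximal correlation $r$. Let $f_z(X^d)$ and $g_{z'}(Y^d)$ be the probabilities of output $1$ given $Z_1=z$ and $Z_2=z'$. Their means satisfy $\sum_z\bar f_z=2$ and $\sum_{z'}\bar g_{z'}=n$. Since the variance of a $[0,1]$-valued variable is at most its mean,
\[
NQ_{U,V}(1,1)\ge\sum_{z,z'}T(z,z')\Big(\bar f_z\bar g_{z'}-r\sqrt{\bar f_z\bar g_{z'}}\Big)\ge\Gamma_0-r\sqrt{2n}.
\]
The last step uses \eqref{eq:sets}, the Cauchy--Schwarz inequality, and the double stochasticity of $T$.

\noindent\textbf{The quantum protocol.}
The agents output $1$ on the projectors
\[
A=\proj{0^n}+\proj{W_1},\qquad B=\Pi_{\ge n-1}-\proj{W_{n-1}},
\]
which have ranks $2$ and $n$. The map $\Delta_n$ is self-adjoint, and $\Delta_n(\Pi_{\ge n-1})$ is diagonal with entries that depend only on the weight. Its pairing with $A$ is therefore unchanged if $\ket{W_1}$ is replaced by $\ket{e_1}$. From the values $T(\cA,\{z\})$ above,
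\begin{equation}\label{eq:q1}
\tr[\Pi_{\ge n-1}\Delta_n(A)]=2q^{n-1}+(n-1)pq^{n-2}=\Gamma_0+pq^{n-2}.
\end{equation}
Next, $\bra{W_{n-1}}\Delta_n(\proj{0^n})\ket{W_{n-1}}=pq^{n-1}$. Write $\proj{W_1}=\frac1n\sum_{i,j}\ket{e_i}\bra{e_j}$. The string $e_i$ is at distance $n$ from one string of weight $n-1$, and at distance $n-2$ from the others. Thus
\[
\bra{W_{n-1}}\Delta_n(\proj{e_i})\ket{W_{n-1}}=\frac{q^n+(n-1)p^2q^{n-2}}{n}.
\]
For $i\ne j$, the operator $\Delta_n(\ket{e_i}\bra{e_j})$ acts as $\rho\ket1\bra0$ on qubit $i$, as $\rho\ket0\bra1$ on qubit $j$, and as $\operatorname{diag}(p,q)$ on each other qubit. It has exactly one nonzero entry between strings of weight $n-1$, so
\[
\bra{W_{n-1}}\Delta_n(\ket{e_i}\bra{e_j})\ket{W_{n-1}}=\frac{\rho^2q^{n-2}}{n}.
\]
Adding these terms, and using $p+q=1$ and $p^2-q^2=\rho$,
\begin{equation}\label{eq:q2}
\bra{W_{n-1}}\Delta_n(A)\ket{W_{n-1}}=pq^{n-1}+\frac{q^{n-2}}{n}\big[q^2+(n-1)(p^2+\rho^2)\big]=pq^{n-2}+\gamma.
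\end{equation}
Subtracting \eqref{eq:q2} from \eqref{eq:q1} gives $\Gamma_{EA}(2,n)\le\tr[B\Delta_n(A)]=\Gamma_0-\gamma$, which proves the theorem. In Example \ref{ex:1}, $\Gamma_0=0.110$ and $\gamma=0.016$. \qed

\section{Proof of Theorem \ref{th:3}}\label{app:3}
Let
\[
k=\lfloor n/4\rfloor,\qquad J=\lceil0.11n\rceil,\qquad u=\binom{n}{J-1},\qquad K=\binom{2k}{k},
\]
with $n$ large enough that $J\le k$. Take $a=\nu_k-u$ and $b=\nu_{n-2k-1}+1$. We use two values of the binary entropy function: $H(0.11)=0.49991\ldots<\frac12$ and $H(7/32)=0.75787\ldots<0.758$.

\noindent\textbf{The classical bound.}
By \eqref{eq:hD}, $h_k(b)=\nu_{n-k-1}+K=N-\nu_k+K$. If $|\cA|=a$ and $|\cB|=b$, then at least $a+h_k(b)-N=K-u$ elements of $\cA$ lie within distance $k$ of $\cB$. Each contributes at least $p^{n-k}q^k$ to $T(\cA,\cB)$.

Since $u\le2^{nH(0.11)}$ and $K=2^{n/2-o(n)}$, we have $u\le K/2$ for large $n$. Also $p^{n-k}\ge1-nq\ge\frac12$. By \eqref{eq:sets},
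\begin{equation}\label{eq:c3}
\Gamma_{CR}(a,b)\ge\tfrac14Kq^k=2^{n/2-o(n)}q^k .
\end{equation}

\noindent\textbf{The quantum protocol.}
Identify the strings of weight $k$ with the $k$-subsets of $[n]$. Let $G$ be the adjacency matrix of the Kneser graph, in which two $k$-subsets are adjacent when they are disjoint. The range of $\Pi_k$ is an orthogonal sum of subspaces $\mathcal H_0,\dots,\mathcal H_k$, where $\dim\mathcal H_j=\binom nj-\binom n{j-1}$ and $G$ acts on $\mathcal H_j$ as the scalar $(-1)^j\binom{n-k-j}{k-j}$ \cite{Lov}.

Let $A'$ project onto $\bigoplus_{j\ge J}\mathcal H_j$, and let $B'=\proj{W_{2k}}$. The projectors $A=\Pi_{<k}+A'$ and $B=\Pi_{>2k}+B'$ have ranks $a$ and $b$. For $|\cS|=k$ we have $\partial_\cS\ket{W_{2k}}=\binom{n}{2k}^{-1/2}G\ket{\cS}$. In Proposition \ref{prop:low} with $D=k$, this gives
\[
\ell=\binom{n}{2k}^{-1}\tr[A'G^2]\le\binom{n}{2k}^{-1}\sum_{j=J}^kt_j,\qquad t_j\triangleq\binom nj\binom{n-k-j}{k-j}^2 .
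\]
For $J\le j<k$,
\[
\frac{t_{j+1}}{t_j}=\frac{n-j}{j+1}\Big(\frac{k-j}{n-k-j}\Big)^2\le\frac{89}{11}\Big(\frac7{32}\Big)^2<\frac12,
\]
so the sum is at most $2t_J$. Now $k-J=0.14n+O(1)$, $n-k-J=0.64n+O(1)$ and $\binom n{2k}=2^{n-o(n)}$. Therefore
\[
\log_2\ell\le n\big[H(0.11)+1.28\,H(7/32)-1\big]+o(n)\le0.471n+o(n).
\]
For $q\le6^{-n}$, Proposition \ref{prop:low} yields $\Gamma_{EA}(a,b)\le(\ell+1)q^k\le2^{0.471n+o(n)}q^k$. None of the $o(n)$ terms depends on $q$. Comparing with \eqref{eq:c3} proves the theorem, because $0.5-0.471>1/35$. \qed

\section{Proof of Proposition \ref{prop:order}}\label{app:order}
By \eqref{eq:sets}, $\Gamma_{EA}(a,b)\le\Gamma_{CR}(a,b)\le ab\,q^D$. For an independent source, each agent's operators can be averaged over the source samples. By bilinearity, $\Gamma_{EA}(a,b)$ is then the minimum of $\tr[B\Delta_n(A)]$ over projectors $A,B$ of ranks $a,b$. By \eqref{eq:kraus},
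\[
\tr[B\Delta_n(A)]\ge\rho^nq^D\sum_{|\cS|\le D}\ \sum_{E\in\mathcal E_\cS}\tr[BEAE^\dagger].
\]
The double sum is continuous in $(A,B)$ and does not depend on $q$. By compactness, it suffices to show that it never vanishes. Let $\mathcal L$ be the span of the vectors $E\psi$, where $\psi$ lies in the range of $A$, $E\in\mathcal E_\cS$ and $|\cS|\le D$. If the sum vanishes, then $\mathcal L$ is orthogonal to the range of $B$, so $\dim\mathcal L\le N-b$.

Call the lexicographically last string in the support of a nonzero vector its \emph{leading string}. By Gaussian elimination, the dimension of a subspace equals the number of leading strings of its vectors. Let $\cA$ be the set of leading strings of the range of $A$, so that $|\cA|=a$. Suppose that $\psi$ has leading string $z$, and that $z'$ differs from $z$ on a set $\cS$ with $|\cS|\le D$. The operator $E=\ket{z'_\cS}\bra{z_\cS}$ keeps only the strings that agree with $z$ on $\cS$, and it preserves their order. Hence $E\psi$ has leading string $z'$.

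It follows that $\dim\mathcal L$ is at least the number of strings within distance $D$ of $\cA$. By the maximality of $D$, this number exceeds $N-b$, a contradiction. \qed

\section{Proof of Theorem \ref{th:4}}\label{app:4}
Let $a=n-1$, $b_0=N-\nu_2+1$ and $b=b_0+\delta$, where $\delta\in(0,1)$ is chosen at the end.

\noindent\textbf{The quantum protocol.}
Put $t=n-1$. Let $\ket{w_1}$ and $\ket{w_2}$ be the Dicke states of weights $1$ and $2$ on the first $t$ qubits. Define
\[
\ket{\phi}=\ket{w_1}\ket0,\qquad\ket{\chi_0}=\ket{w_1}\ket1,\qquad\ket{\chi_1}=\ket{w_2}\ket0,
\]
\[
A'=\Pi_1-\proj{\phi}-\proj{e_n},\qquad B'=\proj{\chi_0}+\delta\proj{\chi_1}.
\]
The operators $A=\Pi_0+A'$ and $B=\Pi_{>2}+B'$ lie between $0$ and $I$, and have traces $a$ and $b$.

Each $\partial_{\{i\}}\ket{\chi_0}$ is a multiple of $\ket{e_n}$ or of $\ket\phi$, so it is annihilated by $A'$. Also $\partial_{\{n\}}\ket{\chi_1}=0$, and for $i\le t$,
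\[
\partial_{\{i\}}\ket{\chi_1}=\binom t2^{-1/2}\big(\sqrt t\,\ket\phi-\ket{e_i}\big),\qquad \bra{e_i}A'\ket{e_i}=1-\frac1t .
\]
Proposition \ref{prop:low} with $k=D=1$ therefore has $\ell=\delta(t-1)/\binom t2=2\delta/t$. Hence
\begin{equation}\label{eq:q4}
\Gamma_{EA}(a,b)\le q\Big(\frac{2\delta}{n-1}+6^nq\Big).
\end{equation}

\noindent\textbf{A counting inequality.}
For $\cA,\cB\subseteq\{0,1\}^n$, let $L$ be the number of pairs in $\cA\times\cB$ at distance at most $1$. Put $\xi=|\cA|-a$ and $\zeta=|\cB|-b_0$. We claim that
\begin{equation}\label{eq:count}
\xi,\zeta\ge0\quad\Longrightarrow\quad L\ge\xi+\zeta.
\end{equation}
By \eqref{eq:h1}, $h_1(a)+b_0=N$ and $h_1(a+1)+b_0=N+1$. So if $\xi,\zeta\ge0$ are not both zero, then $h_1(|\cA|)+|\cB|>N$, and some pair is at distance at most $1$. Delete its first element from $\cA$ if $\xi>0$, and its second element from $\cB$ otherwise. This lowers $\xi+\zeta$ by one and $L$ by at least one, so \eqref{eq:count} follows by induction.

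Write $\omega_+=\max\{\omega,0\}$. For arbitrary signs of $\xi$ and $\zeta$, we conclude that
\begin{equation}\label{eq:count2}
L\ge\xi_++\zeta_+-N\cdot\mathbf 1\{\xi\zeta<0\},
\end{equation}
since the right side is at most zero in every case not covered by \eqref{eq:count}.

\noindent\textbf{The classical bound.}
Fix a CR-NISS protocol with marginals $a/N$ and $b/N$. Let $\cA$ be the random set of values of $Z_1$ on which Alice outputs $1$. It is determined by $X^d$ and her private randomness. Define $\cB$ in the same way for Bob. Then
\[
\E\xi=0,\qquad\E\zeta=\delta,\qquad NQ_{U,V}(1,1)=\E\,T(\cA,\cB)\ge p^{n-1}q\,\E L .
\]
Lemma \ref{lem:hc} bounds the joint probability of any event determined by $\cA$ and any event determined by $\cB$: take $f$ and $g$ to be their conditional probabilities given $X^d$ and $Y^d$. Let $\kappa$ be the constant of that lemma, and put $\eta(\delta)\triangleq2N(4N\delta^\kappa)^\kappa$. Assume that $\delta$ is so small that $\delta^\kappa<\frac1{N+1}$ and $\eta(\delta)<1$. We show that
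\begin{equation}\label{eq:EL}
\E L\ge(1-\eta(\delta))\,\delta .
\end{equation}

We may suppose that $\E L\le\delta$. Each $\omega\in\{\xi,\zeta\}$ is integer-valued, is at most $N$, and has nonnegative mean. Hence $P(\omega<0)\le\E(-\omega)_+\le\E\omega_+\le NP(\omega>0)$, which implies
\begin{equation}\label{eq:omega}
P(\omega\ge0)\ge\frac1{N+1},\qquad P(\omega\ne0)\le2\,\E\omega_+ .
\end{equation}
By \eqref{eq:count}, $P(\xi>0,\zeta\ge0)\le\E L\le\delta$. The lower bound of Lemma \ref{lem:hc} gives $\min\{P(\xi>0),P(\zeta\ge0)\}\le\delta^\kappa$. By \eqref{eq:omega} and the choice of $\delta$, this means $P(\xi>0)\le\delta^\kappa$. The same argument gives $P(\zeta>0)\le\delta^\kappa$. Consequently $s\triangleq\E\xi_++\E\zeta_+$ satisfies
\[
\delta\le s\le2N\delta^\kappa .
\]
By \eqref{eq:omega} and the upper bound of Lemma \ref{lem:hc}, $P(\xi\ne0,\zeta\ne0)\le(2s)^{1+\kappa}$. Taking expectations in \eqref{eq:count2},
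\[
\E L\ge s-N(2s)^{1+\kappa}=s\big(1-2N(2s)^\kappa\big)\ge\delta\,(1-\eta(\delta)).
\]
This proves \eqref{eq:EL}. The bound does not depend on $d$, so
\begin{equation}\label{eq:c4}
\Gamma_{CR}(a,b)\ge p^{n-1}q\,(1-\eta(\delta))\,\delta .
\end{equation}

Finally, $\eta(\delta)\to0$ as $\delta\to0$, and $\frac{2c}{n-1}<1$. Fix $\delta$ small enough that, in addition, $1-\eta(\delta)>\frac{2c}{n-1}$. For all sufficiently small $q>0$, the right side of \eqref{eq:c4} then exceeds $c$ times the right side of \eqref{eq:q4}. \qed

\end{document}
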